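\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\two}{\Lambda^{\mathrm{two}}}

\title{The Exact Minimax Value of Free Exploration\\ in Many-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In regret minimization with free exploration, the first $n$ of $T$ pulls of an $L$-armed bandit are not charged. We study the minimax regret of this problem, including its leading constant, when $L$ and $T/L$ are large. For $1$-sub-Gaussian rewards and $n/T\to s\in[2/5,1)$, we prove that it equals $(1+o(1))\,\psi(s)\sqrt{LT}$, where
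\[
\psi(s)=\max_{x>0}\sqrt{2/x}\,\bigl(e^{-sx}-e^{-x}\bigr).
\]
On two-valued instances the same formula holds for every $s\in(0,1)$. On general instances it is false for $s\le 1/15$. In particular, one good arm among identical bad arms is not the hardest instance of the classical problem. When the best arm is known to lead by $\Delta$ and the budget is logarithmic in the horizon, we find the first-order asymptotics of the minimax regret away from two critical budgets. As the budget grows, the regret falls linearly, then exponentially, and then exponentially at a quarter of the previous rate. The optimal policies are explicit. They rest on a subroutine that makes an arbitrary set of arms as easy to search as a set of identical ones.
\end{abstract}

\section{Introduction}

Hou, Zhong and Tan~\cite{HZT} recently proposed a bandit model with two phases. The learner first receives $n$ pulls of free exploration (FE). Only the remaining $T-n$ pulls, which form the regret accumulation (RA) phase, are charged. The model runs from cumulative regret at $n=0$ to simple regret at $n=T-1$, and its basic question is how much the free pulls are worth. They study this question for a fixed instance and $n$ of order $\ln T$, and obtain bounds that nearly match when the means take two values.

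We ask the same question in the worst case. Here an answer up to constant factors says little. If half of the horizon is free, the minimax regret is still of order $\sqrt{LT}$, so the whole benefit lies in the leading constant. We know of no published closed form for such a constant, with or without free exploration. This paper shows that a closed form exists once there are many arms and enough free pulls, and explains why it breaks down when free pulls are scarce.

\subsection{Motivating Examples}

\textbf{Search.} A team has thousands of candidate controllers, of which one is slightly better than the rest. If testing ends before that one has been found, the search continues after deployment and is paid for. The cost depends on how quickly the probability of having missed it can be made to decay.

\medskip\noindent
\textbf{Verification.} An experimentation platform has found a variant that clearly beats the typical candidate. A still better variant may remain. Ruling it out costs traffic, and failing to do so risks a loss for the rest of the horizon. Free pulls pay for both search and verification. Our phase transitions record which of the two tasks limits performance.

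\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textbf{Instances} & \textbf{Budget} & \textbf{Minimax regret, up to a factor $1+o(1)$}\\
\midrule
All & $2/5\le s<1$ & $\psi(s)\sqrt{LT}$\\
Two-valued & $0<s<1$ & $\psi(s)\sqrt{LT}$\\
All & $0\le s\le 1/15$ & strictly larger than $\psi(s)\sqrt{LT}$\\
\midrule
$\Delta$-separated & $0<\gamma<1/4$ & $\frac{L}{2\Delta}\ln\ell-n\Delta$\\
$\Delta$-separated & $1/4<\gamma<1/3$ & $(T-n)\Delta\,e^{-2n\Delta^2/L}$\\
$\Delta$-separated & $\gamma>1/3$ & $\frac{2L}{\Delta}\,e^{-n\Delta^2/(2L)}$\\
\bottomrule
\end{tabular}
\caption{Summary of results. In the upper half $n\sim sT$. In the lower half $\ell=(T-n)\Delta^2/(2L)$ and $n\sim\gamma\,(2L/\Delta^2)\ln\ell$.}
\label{tab:summary}
\end{table}

\subsection{Main Contributions}

Table~\ref{tab:summary} collects the results.

\begin{itemize}
\item We determine the minimax regret over all instances, with its constant, whenever a fraction $s\in[2/5,1)$ of the horizon is free. For two-valued instances we do so for every positive fraction (Corollary~\ref{cor:free}).

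\item We solve the worst-case problem with a logarithmic budget when the best arm leads by a known margin (Corollary~\ref{cor:sep}). There are two sharp phase transitions, and we obtain the exact prefactor in each of the three phases.

\item We introduce a subroutine called a \emph{sweep}. On any instance, it finds each arm at a rate governed only by how far that arm's mean exceeds the sweep's own average reward (Lemma~\ref{lem:sweep}). This reduces a minimax problem over $L$ unknown distributions to inequalities in one variable.

\item We prove that some condition on the budget is necessary. For $n\le T/15$, no policy that is optimal against a single good arm can keep the same guarantee on a certain three-valued instance (Theorem~\ref{thm:fail}).
\end{itemize}

We do not determine the constant over all instances for $s<2/5$, which includes the classical case $s=0$.

\subsection{Related Works}

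Without free exploration the minimax regret is of order $\sqrt{LT}$~\cite{ACFS,AB}. Recent work finds the order when several arms are optimal~\cite{JDZZG,multi}. For two arms, Vogel~\cite{Vogel} and Bather~\cite{Bather} bound the leading constant. For a fixed number of arms, Adusumilli~\cite{Adu} describes the diffusion limit by a partial differential equation, which is solved numerically.

Our model is that of~\cite{HZT}. Earlier work uses historical data that the learner did not choose~\cite{SJ,CL}, or studies the pure exploration endpoint~\cite{BMS,KTH,Deg}. Separated instances form the indifference-zone class of Bechhofer~\cite{Bech}. For two arms with a known gap, the regret is logarithmic~\cite{BPR}, with sharp form $\ln T/(2\Delta)$~\cite{GLK}. The first of our three phases is the analogue of that result. It also explains why our first threshold is $\gamma=1/4$, whereas the oracle threshold in~\cite{HZT}, where no margin is known, is $\gamma=1$.

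Several ingredients of our proofs are classical. Locating a rare source by sequential tests with linear boundaries goes back to optimal scanning~\cite{Zig}; see also~\cite{LPXG,MN}. Li, Fan and Hong~\cite{LFH} analyze greedy selection among many arms through boundary crossings of the individual reward sequences, a viewpoint that we also use. The allocation of a sweep resembles the inverse-gap weighting of Abe and Long~\cite{AL}. The basic lower bounds use the data-processing inequality in the form given in~\cite{GMS}.

\section{Problem Formulation}

\paragraph{Notations:} We write $[L]=\{1,\dots,L\}$ and $z^+=\max\{z,0\}$. An instance $\nu$ consists of $L$ reward distributions. Arm $i$ has mean $\mu_i\in[-1,1]$, and its rewards $X$ are independent and satisfy $\E e^{\xi(X-\mu_i)}\le e^{\xi^2/2}$ for all real $\xi$. Let $\mu_*=\max_i\mu_i$. We consider three classes:
\begin{itemize}
\item $\Lambda$ contains all instances;
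\item $\two$ contains those whose means take at most two values;
\item $\Lambda_\Delta$ contains those in which one mean exceeds every other by at least $\Delta$.
\end{itemize}
A policy $\pi$ knows $L$, $T$, the FE budget $n<T$ and the class. It may randomize, and it pulls arm $i_t$ in round $t$. Its regret and the minimax regret of a class $\Lambda'$ are
\[
R(\pi;\nu)=\E\sum_{t=n+1}^{T}(\mu_*-\mu_{i_t}),
\qquad
R^*(\Lambda')=\inf_\pi\sup_{\nu\in\Lambda'}R(\pi;\nu).
\]
Every lower bound below holds with unit-variance Gaussian rewards alone, and also with $\{-1,1\}$-valued rewards alone. The results therefore apply unchanged to Gaussian bandits. They apply to Bernoulli or $[0,1]$-valued rewards after the substitution $X\mapsto 2X-1$, which turns $\psi$ into $\psi/2$.

\paragraph{Units:} Given a scale $\beta>0$ for the means, put
\begin{equation}\label{eq:units}
t_0=\frac{L}{2\beta^2},\qquad a=\frac n{t_0},\qquad x=\frac T{t_0},\qquad \ell=x-a .
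\end{equation}
\emph{Time} is measured in units of $t_0$ rounds, and \emph{cost} is regret measured in units of $\beta t_0$. The RA phase is the time interval $[a,x]$.

\section{The Search Curve: A Benchmark for Free Exploration}\label{sec:curve}

Suppose that one arm has mean $2\beta$ and all others have mean $0$. Theorem~\ref{thm:lower} will show that the good arm is missed at time $u$ with probability at least about $e^{-u}$. The cost is then at least about $2\int_a^xe^{-u}\,du$. Maximizing the resulting regret over $\beta$ gives the following benchmark.

\begin{definition}[Search curve]
For $s\in[0,1)$, let $\psi(s)=\max_{x>0}\sqrt{2/x}\,(e^{-sx}-e^{-x})$, and let $x(s)$ be the maximizer.
\end{definition}

For example, $\psi(0)\approx0.903$, $\psi(2/5)\approx0.438$ and $\psi(1/2)\approx0.352$. For the classes $\Lambda$ and $\two$ we always take
\begin{equation}\label{eq:beta}
s=\frac nT,\qquad \beta=\sqrt{\frac{x(s)L}{2T}},\qquad V=2(e^{-a}-e^{-x}),\qquad v=\frac V\ell .
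\end{equation}
Then $x=x(s)$ and $a=sx$, and a cost of $V$ is a regret of exactly $\psi(s)\sqrt{LT}$.

\begin{lemma}\label{lem:curve}
The maximizer $x(s)$ is unique and continuous in $s$, and it lies in $[1/2,1.26]$. Moreover:
\begin{enumerate}
\item[(i)] $(1+\lambda)\int_a^xe^{-\lambda u}\,du\le V$ for all $\lambda\ge0$. In particular $v\ge1$.
\item[(ii)] If $s\ge2/5$, then $z\,e^{-a(z+v-1)}\le v$ for all $z\ge0$.
\item[(iii)] If $s\le1/15$, then $a\le0.0736$, $\ell\ge1$ and $v\le1.165$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:tech}. Part (i) will show that a search tuned to the gap $2\beta$ is safe against every other gap. Part (ii) will show that, after enough free exploration, it is also safe to stop searching once a good arm appears.

\section{Upper Bounds on the Regret}

Both of our policies are built from sweeps. In addition to~\eqref{eq:units}, they use the parameters
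\begin{equation}\label{eq:params}
\zeta=L^{1/20},\quad \eps=\max\{\zeta^{-1},\beta^{1/4}\},\quad w=\lceil\eps t_0\rceil,\quad M=\lceil\zeta^4/\beta^2\rceil,\quad \eta=\frac w{t_0}.
\end{equation}
We assume throughout that $\eps$ is below a suitable absolute constant. Thus $L$ is large, $\beta$ is small and $\eps\le\eta\le2\eps$.

\subsection{Exploration Subroutine: Sweeps}

Each policy begins by \emph{screening}. It pulls every arm $\lceil\eps/\beta^2\rceil$ times and keeps the set $\cA$ of arms whose sample means are within $2\beta\zeta^2$ of the largest. This takes time at most $3\eps$. If $|\cA|M\le w$, it pulls each arm of $\cA$ another $M$ times and commits to the one with the best new sample mean. Otherwise it proceeds with sweeps. All procedures are cut off at round $T$.

\begin{algorithm}[h]
\caption{Sweep at speed $c\in[1,2]$}\label{alg:sweep}
\begin{enumerate}
\item Set $h=c\beta w/L$. Reset the pull count $N_i$ and reward sum $S_i$ of each $i\in\cA$ to zero.
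\item For $w$ rounds, pull the arm with the largest index $(S_i+h)/N_i$ among the arms $i\in\cA$ with $N_i<M$. The index is $+\infty$ when $N_i=0$, and ties go to the smallest label.
\item Declare every arm with $N_i=M$ \emph{found}. An arm found for the first time receives the \emph{score} $S_i/M$.
\end{enumerate}
\end{algorithm}

Think of each arm as holding a fresh tape of $M$ rewards for each sweep, with partial sums $S_{i,k}$. Let $r_c$ be the expected average reward of a sweep at speed $c$. Define the \emph{level} and the \emph{rate} of arm $i$ by
\[
\theta_{i,c}=\frac{\mu_i-r_c}{\beta},\qquad \lambda_{i,c}=c\,(\theta_{i,c}-c-4\eps)^+ .
\]
We say that arm $i$ \emph{passes} the sweep if $(S_{i,k}+h)/k>r_c+(c+4\eps)\beta$ for all $k\in[M]$. This event depends only on the tape of arm $i$.

\begin{lemma}[Guarantee of a Sweep]\label{lem:sweep}
Fix a set $\cA$ with $|\cA|M>w$ whose means differ by at most $4\beta\zeta^2$. The arms pass independently, and
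\[
\PP(\text{arm $i$ does not pass})\le e^{-\eta\lambda_{i,c}}.
\]
With probability at least $1-e^{-\zeta^2/3}$, the sweep is \emph{good}, meaning that:
\begin{enumerate}
\item[(a)] the average mean of its $w$ pulls is within $\eps\beta$ of $r_c$, and its average reward is within $2\eps\beta$ of $r_c$;
\item[(b)] every score that it assigns is within $\eps\beta$ of the arm's mean;
\item[(c)] every arm that passes is found.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sweep}. The other arms enter this guarantee only through the number $r_c$, which the learner can measure. If they make the search expensive, they also make it fast. The rate $c(\theta-c)$ has maximum $\theta^2/4$ at $c=\theta/2$, which is the best possible rate even when all other arms are identical.

\subsection{Arbitrary Instances: Sweep and Commit}

Let $\hat\mu$ denote the highest score assigned so far, with $\hat\mu=-\infty$ if no arm has been found. To \emph{commit} is to pull the arm with that score in all remaining rounds.

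\begin{algorithm}[h]
\caption{Sweep and Commit (SC), with $\beta$ and $v$ as in~\eqref{eq:beta}}
\begin{enumerate}
\item Screen the arms. Run one sweep at speed $1$, and let $\hat r$ be its average reward.
\item Run sweeps at speed $1$ until fewer than $w$ free rounds remain and $\hat\mu\ge\hat r+v\beta$.
\item Commit.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:sc}
For each $s_0>0$ there are $C,\eps_0>0$ such that the following holds. If $s=n/T\in[s_0,1)$ and $\eps\le\eps_0$, then
\[
R(\mathrm{SC};\nu)\le\bigl(\psi(s)+C\eps\bigr)\sqrt{LT}
\]
for all $\nu\in\two$. If also $s\ge2/5$, the bound holds for all $\nu\in\Lambda$. Here $\eps\le L^{-1/20}+(L/T)^{1/8}$.
\end{theorem}

The proof is in Appendix~\ref{app:sc}. The danger for SC is a suboptimal arm that is good enough to end the search. We show that the worst time for it to appear is at one of the two ends of the RA phase. These two cases are parts (i) and (ii) of Lemma~\ref{lem:curve}.

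\subsection{Separated Instances: Sweep, Verify and Commit}

For $\Lambda_\Delta$ we take $\beta=\Delta/2$. Then $a=n\Delta^2/(2L)$, $\ell=(T-n)\Delta^2/(2L)$, and the unit of cost is $L/\Delta$. The \emph{logarithmic regime} is any sequence of problems with
\begin{equation}\label{eq:regime}
\ell\to\infty,\qquad \frac a{\ln\ell}\to\gamma\in(0,\infty),\qquad \ln\ell=o\bigl(\min\{L,1/\Delta\}^{1/20}\bigr).
\end{equation}
Set $\delta=a^{-1/3}$, and define two tuning parameters $b,q$ and a target cost $\Phi$ by
\[
(b,\;q,\;\Phi)=
\begin{cases}
\bigl(0,\;\ln\ell,\;\tfrac12\ln\ell-2a\bigr),&\gamma<1/4,\\[2pt]
\bigl(\sqrt a,\;0,\;2\ell e^{-4a}\bigr),&1/4<\gamma<1/3,\\[2pt]
\bigl(0,\;0,\;2e^{-a}\bigr),&\gamma>1/3.
\end{cases}
\]

\begin{algorithm}[h]
\caption{Sweep, Verify and Commit (SVC)}
\begin{enumerate}
\item Screen the arms. Run one sweep at each speed $c\in\{1,2-\delta,2\}$, with average reward $\hat r_c$. Put $\hat r=\max_c\hat r_c$.
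\item Run $\lfloor b/\eta\rfloor$ sweeps at speed $2-\delta$.
\item While $\hat\mu<\hat r+\frac32\beta$, run a sweep at speed $1$.
\item Let $d$ be the time spent so far in this step. Run sweeps at speed $2$ as long as any of these conditions fails:
\[
\text{fewer than $w$ free rounds remain},\qquad \hat\mu\ge\hat r+(2-4\eps)\beta,\qquad 2d(\hat\mu-\hat r_2)\ge q\beta .
\]
\item Commit.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:svc}
In the regime~\eqref{eq:regime} with $\gamma\notin\{1/4,1/3\}$,
\[
\sup_{\nu\in\Lambda_\Delta}R(\mathrm{SVC};\nu)\le(1+o(1))\,\Phi\,L/\Delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:svc}. Speed $1$ is best for finding an arm at level $2$. Once such an arm is known, anything better has level at least $4$, and speed $2$ is best. Step 2 usually finds the first arm while losing almost nothing in the search for the second. It is needed only for the prefactor in the middle phase.

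\section{Lower Bounds and Asymptotic Optimality}

\subsection{Information-Theoretic Lower Bounds}

The first bound prices search and verification separately.

\begin{theorem}\label{thm:lower}
Let $L\ge3$, $0<\Delta\le1/4$ and $\beta=\Delta/2$. Put $\chi=C_0(\Delta^2+L^{-1}\ln L)$ for a suitable absolute constant $C_0$.
\begin{enumerate}
\item[(i)] \emph{(Search.)} Every policy has cost at least $2e^{-\chi}\int_a^xe^{-(1+\chi)u}\,du$ on some instance in $\two\cap\Lambda_\Delta$. For a policy that ignores the rewards of the RA phase, this improves to $2\ell e^{-(1+\chi)a-\chi}$.
\item[(ii)] \emph{(Verification.)} The worst-case cost $\rho$ of any policy over $\Lambda_\Delta$ satisfies
\[
\rho\ge2\ell\exp\bigl(-(1+\chi)(4a+2\rho)-\chi\bigr).
\]
\end{enumerate}
\end{theorem}

When the budget is small, the two tasks conflict. A policy that attains the search bound must stop paying for exploration as soon as it finds a good arm. Several good arms will then stop it early, and a much better arm can go unnoticed.

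\begin{theorem}\label{thm:fail}
If $L\to\infty$, $T/L\to\infty$ and $0\le n\le T/15$, then
\[
\liminf\left(\frac{R^*(\Lambda)}{\sqrt{LT}}-\psi(n/T)\right)>0 .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\subsection{Asymptotic Optimality}

The upper and lower bounds combine into our main results, proved in Appendix~\ref{app:tight}.

\begin{corollary}[Exact Minimax Regret]\label{cor:free}
Let $L\to\infty$, $T/L\to\infty$ and $n/T\to s$. Then
\[
\frac{R^*(\Lambda)}{\sqrt{LT}}\to\psi(s)\quad\text{if }s\in[2/5,1),
\qquad
\frac{R^*(\two)}{\sqrt{LT}}\to\psi(s)\quad\text{if }s\in(0,1).
\]
\end{corollary}

\begin{corollary}[Phase Transitions]\label{cor:sep}
In the regime~\eqref{eq:regime},
\[
R^*(\Lambda_\Delta)=(1+o(1))\times
\begin{cases}
\dfrac{L}{2\Delta}\ln\ell-n\Delta,&\gamma<1/4,\\[8pt]
(T-n)\,\Delta\,\exp\Bigl(-\dfrac{2n\Delta^2}{L}\Bigr),&1/4<\gamma<1/3,\\[8pt]
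\dfrac{2L}{\Delta}\exp\Bigl(-\dfrac{n\Delta^2}{2L}\Bigr),&\gamma>1/3.
\end{cases}
\]
\end{corollary}

\begin{remark}
The search bound holds even for a learner that knows the list of means and lacks only their assignment to arms. For $s\ge2/5$, this knowledge has no first-order value in the worst case, and two-valued instances are the hardest ones. For $0<s\le1/15$ they are strictly easier than general instances.
\end{remark}

\begin{remark}
Identifying an arm during the FE phase and then deploying it is not optimal. By Theorem~\ref{thm:lower}(i) with $\Delta=\sqrt{L/n}$, any such policy has constant at least $(1-s)/\sqrt{es}$. At $s=2/5$ this is $0.575$, against the optimal $0.438$. For $\gamma>1/3$, such a policy loses a factor of at least $(1-o(1))\ell$, while the optimal regret is independent of the horizon to first order.
\end{remark}

\section{Conclusions and Future Works}

\textbf{Conclusions.} With many arms, the worst-case value of free exploration has a closed form over a wide range of budgets. Search alone determines the minimax regret when free pulls are plentiful. With fewer free pulls, the need to verify a good arm either raises the regret or takes over as its leading term.

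\medskip\noindent
\textbf{Future Works.} We do not know where between $1/15$ and $2/5$ the search curve becomes exact for general instances, or what replaces it at smaller budgets. The critical cases $\gamma=1/4$ and $\gamma=1/3$ are not treated. Our error terms decay slowly in $L$, and we have not tested the policies empirically, so their performance with a moderate number of arms is also open.

\appendix

\section{Proof of the Upper Bounds}

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^z$ with probability at most $e^{-z}$.

\subsection{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}

\paragraph{Passing.} The tapes are independent, so the passing events are too. Let $z=\beta(\theta_{i,c}-c-4\eps)$. There is nothing to prove unless $z>0$. The process $\exp\{2z(k\mu_i-S_{i,k})-2z^2k\}$ is a supermartingale. If arm $i$ does not pass, then $k\mu_i-S_{i,k}\ge h+kz$ for some $k$, so this process reaches $e^{2hz}$. Finally, $2hz=\eta\lambda_{i,c}$.

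\paragraph{Concentration.} Let $N_i$ be the final pull counts and $\bar\mu=w^{-1}\sum_iN_i\mu_i$, so that $\E\bar\mu=r_c$. Call a reward minus its mean its \emph{noise}. We bound four probabilities, using $L=\zeta^{20}$, $\eps\ge1/\zeta$, $\beta\le\eps^4$ and $M/w\le4\zeta^{-15}$.

First, fix an arm $i$. Whenever another arm is pulled, it has the largest index among the available arms other than $i$. The pulls of those arms therefore form the first $w-N_i$ terms of a sequence that does not depend on tape $i$. So changing tape $i$ replaces at most $M$ pulls, and it changes $\bar\mu$ by at most $4\beta\zeta^2M/w\le16\beta\zeta^{-13}$. McDiarmid's bounded differences inequality gives
\[
\PP(|\bar\mu-r_c|>\eps\beta)\le2\exp\Bigl(-\frac{2\eps^2}{256\,L\,\zeta^{-26}}\Bigr)\le2e^{-\zeta^4/128}.
\]

Second, the total noise of the $w$ pulls is a sub-Gaussian martingale. Its absolute value exceeds $\eps\beta w$ with probability at most $2e^{-\eps^2\beta^2w/2}\le2e^{-\eps^3L/4}$.

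Third, some tape has $|S_{i,M}/M-\mu_i|>\eps\beta$ with probability at most $2Le^{-\zeta^2/2}$.

Fourth, consider the sum over arms of the noise of each arm's last pull. There are at most $(ew/L)^L\le(e\beta^{-2})^L$ possible count vectors. For a fixed vector, the sum has at most $L$ independent terms. By a union bound, it is below $-\eps\beta w$ with probability at most
\[
(e\beta^{-2})^L\exp\Bigl(-\frac{\eps^2\beta^2w^2}{2L}\Bigr)\le\bigl(e\beta^{-2}e^{-1/(8\beta)}\bigr)^L\le e^{-L}.
\]
The four probabilities sum to at most $e^{-\zeta^2/3}$. Assume that none of the four events occurs. Then (a) and (b) hold.

\paragraph{Passing arms are found.} Since $w>L$, every arm of $\cA$ is pulled, and the smallest index $B$ at which any pull is made is finite. The last pull of arm $j$ shows that
\[
S_{j,N_j-1}+h\ge B\,(N_j-1),
\]
which also holds trivially if $N_j=1$. Sum over $j\in\cA$. The total reward is at most $w(r_c+2\eps\beta)$, the rewards of the last pulls sum to at least $-L-\eps\beta w$, and $|\cA|h\le c\beta w$. Using $r_c\le1$, we obtain
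\[
(B-r_c)(w-|\cA|)\le(c+3\eps)\beta w+2L .
\]
As $L/w\le2\beta\eps^3$, this gives $B\le r_c+(c+4\eps)\beta$. An arm that is not found is still available in the round that attains $B$. Its index in that round is at most $B$, so it does not pass. \qed

\subsection{A Reduction Common to Both Policies}\label{app:reduce}

Screening ends within the FE phase, and afterwards only arms of $\cA$ are pulled. Let $\beta D$ be the largest estimation error in screening, so that $\PP(D>y)\le2Le^{-\eps y^2/2}$. Every arm of $\cA$ has gap at most $2\beta(D+\zeta^2)$. The event $\{D>\zeta^2\}$ therefore contributes at most $4x\,\E[D\ind\{D>\zeta^2\}]\le xe^{-\zeta^2}$ to the expected cost.

Condition on a screening outcome with $D\le\zeta^2$. Then $\cA$ contains an optimal arm, which we denote by $*$, and all gaps in $\cA$ are at most $4\beta\zeta^2$. If $|\cA|M\le w$, the policy commits within the FE phase to an arm with gap at most $2\eps\beta$, except with probability $2Le^{-\zeta^2/2}$. This arm costs at most $2\eps x$, and it is optimal when $\nu\in\Lambda_\Delta$.

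If $|\cA|M>w$, generate in advance independent tapes for each of the at most $x/\eps+1$ sweeps and each of the at most three speeds. Let $\cG$ be the event that all these sweeps are good. The cost never exceeds $4\zeta^2x$. By Lemma~\ref{lem:sweep}, all the exceptional events above, including $\cG^c$, contribute at most
\begin{equation}\label{eq:bad}
(1+x)^2e^{-\zeta^2/4}
\end{equation}
to the expected cost. It remains to bound the cost on $\cG$. We do not condition on $\cG$, so the tapes remain independent.

Call a sweep \emph{paid} if it ends after time $a$. Equivalently, fewer than $w$ free rounds remain when it starts. On $\cG$, a paid sweep at speed $c$ costs at most $(\theta_{*,c}+\eps)\eta$, even if only part of it is charged.

\subsection{Proof of Theorem~\ref{thm:sc}}\label{app:sc}

Implied constants may depend on $s_0$. Note that $a\ge s_0/2$ and that~\eqref{eq:bad} is $O(\eps)$. Write $\theta=\theta_{*,1}$. On $\cG$, the committed arm has level at least $v-3\eps$.

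\paragraph{Case 1: $\theta\le v+3\eps$.} Sweeps cost at most $v+4\eps$ per unit of time, and the committed arm costs at most $6\eps$ per unit of time. Paid sweeps last at most $\ell+2\eta$ in total. The cost is at most $v\ell+O(\eps)=V+O(\eps)$.

\paragraph{Case 2: $\theta>v+3\eps$.} Put $\lambda=\theta-1>0$. Let $u_k=u_0+k\eta$ be the time at which sweep $k$ ends, where $u_0\le3\eps$. Let $\kappa$ be the number of sweeps started, a stopping time for the filtration of the sweeps. Let $U$ be $u_\kappa$ clipped to $[a,x]$, so that $|U-u_\kappa|\le\eta$. Let $\tau$ be the first sweep that arm $*$ passes.

On $\cG$, once arm $*$ has passed, it is found and its score is at least $\hat r+v\beta$. No paid sweep starts afterwards, and the committed arm has gap at most $2\eps\beta$. The cost on $\cG$ is therefore at most $Z+2\eps x$, where
\begin{equation}\label{eq:Z}
Z=\sum_{k:\,u_k>a}(\theta+\eps)\eta\,\ind\{\kappa\ge k,\ \tau\ge k\}+(\theta-v+3\eps)(x-U)\,\ind\{\tau>\kappa\}.
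\end{equation}

Let $p\le e^{-\eta(\lambda-4\eps)}$ be the probability that arm $*$ does not pass a given sweep. If $p=0$, then $Z=0$ almost surely. Otherwise let $\QQ$ be the law of the tapes given that arm $*$ passes no sweep. By independence, $\PP(A,\tau>j)=p^j\,\QQ(A)$ for every event $A$ determined by the first $j$ sweeps. Hence
\[
\E Z=\E_\QQ\Bigl[\sum_{k\le\kappa:\,u_k>a}(\theta+\eps)\eta\,p^{k-1}+(\theta-v+3\eps)(x-U)\,p^\kappa\Bigr].
\]
Suppose that $u\in[a-\eta,x+\eta]$ and $|u-u_j|\le\eta$. Then $p^j\le e^{-\lambda u+O(\eps\theta)}$, and so
\[
\theta p^j\le\theta e^{-\lambda u}+O(\eps)\,\theta^2e^{-\lambda a/2}=\theta e^{-\lambda u}+O(\eps)
\]
uniformly in $\theta$. The quantity $\theta e^{-\lambda u}$ is itself uniformly bounded. Comparing the sum with an integral gives $\E Z\le\E_\QQ J(U)+O(\eps)$, where
\[
J(u)=\theta\int_a^ue^{-\lambda y}\,dy+(\theta-v)(x-u)e^{-\lambda u}.
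\]
Now $J'(u)=e^{-\lambda u}\{v-\lambda(\theta-v)(x-u)\}$, and the expression in braces increases with $u$. So $J$ attains its maximum on $[a,x]$ at an endpoint. Lemma~\ref{lem:curve}(i) gives $J(x)\le V$. If $s\ge2/5$, Lemma~\ref{lem:curve}(ii) with $z=\theta-v$ gives $J(a)\le v\ell=V$. This proves the claim for $\Lambda$.

If $\nu\in\two$, then on $\cG$ the committed arm has mean greater than $r_1\ge\min_i\mu_i$, so it is optimal. The second term of~\eqref{eq:Z} can be dropped. The first has expectation at most $J(x)+O(\eps)\le V+O(\eps)$ for every $s\ge s_0$. \qed

\subsection{Proof of Theorem~\ref{thm:svc}}\label{app:svc}

By~\eqref{eq:regime}, $\eps a\to0$, and~\eqref{eq:bad} is smaller than every power of $1/\ell$. Steps 1 and 2 end by time $b+9\eps<a$. All estimates below are uniform over the instance.

Put $\theta_i=\min_c\theta_{i,c}$. Arm $*$ receives at most $M$ pulls in a sweep, so $\theta_*\ge2(1-M/w)\ge2-\eps$. Every other arm has $\theta_i\le\theta_*-2$. On $\cG$, the score of a found arm $i$ is within $3\eps\beta$ of $\hat r+\theta_i\beta$. Thus, once arm $*$ is found, it keeps the highest score, and $\hat\mu\ge\hat r+(2-4\eps)\beta$.

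Before each sweep, choose a set of \emph{watched} arms based on the past. Each watched arm $i$ adds $\eta\lambda_{i,c}$ to a running total called the \emph{exposure}, where $c$ is the speed of that sweep. By Lemma~\ref{lem:sweep}, $e^{\text{exposure}}$ times the indicator that no arm has passed while watched is a supermartingale. Hence
\begin{equation}\label{eq:exposure}
\PP(\text{the exposure reaches $z$ with no arm having passed while watched})\le e^{-z}.
\end{equation}
Unless stated otherwise, we watch only arm $*$. The cost on $\cG$ has four parts.

\paragraph{Part 1: paid sweeps in Step 3.} Put $\lambda=\lambda_{*,1}\ge1-5\eps$. The $j$th sweep of Step 3 is run on $\cG$ with probability at most $e^{-\lambda(j-1)\eta}$. It is paid only if $j\eta>a-b-9\eps$. Comparing the sum with an integral bounds the expected cost by
\begin{equation}\label{eq:part1}
\frac{\lambda+1+5\eps}{\lambda}\,e^{-\lambda(a-b-13\eps)}\le(2+o(1))\,e^{-(a-b)}.
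\end{equation}

\paragraph{Part 2: paid sweeps in Step 4 started before arm $*$ is found.} These occur only if a suboptimal arm met the threshold of Step 3, which forces $\theta_*\ge3.4$. Then $\lambda_{*,c}\ge2$ for all three speeds, and $\theta_{*,2}+\eps\le2\lambda_{*,2}$.

Before the $j$th such sweep, the speed-$2$ sweep of Step 1 and the previous $j-1$ such sweeps give exposure $j\eta\lambda_{*,2}$. The other sweeps give at least $2(a-7\eps)$. The expected cost is at most
\[
2\eta\lambda_{*,2}\sum_{j\ge1}e^{-j\eta\lambda_{*,2}}\,e^{-2a+14\eps}\le3e^{-2a}.
\]

\paragraph{Part 3: paid sweeps in Step 4 started after arm $*$ is found.} There are none if $q=0$. If $q=\ln\ell$, each starts with $d<d_*:=q/(2(\theta_{*,2}-3\eps))$. If Step 3 ends by time $\sqrt a$, each also starts with $d>a-\eta-\sqrt a$. Since $\theta_{*,2}+\eps\ge2$ and $\gamma<1/4$, their cost is then at most
\[
(\theta_{*,2}+\eps)\bigl(d_*+2\eta+\sqrt a-a\bigr)^+\le\tfrac12q-2a+o(q).
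\]
If Step 3 ends later, the exposure reaches $\eta\lambda_{*,2}+\sqrt a/2$ before arm $*$ passes. The cost is always at most $(\theta_{*,2}+\eps)(d_*+\eta)\le q+\eta(\lambda_{*,2}+3)$. By~\eqref{eq:exposure}, this case contributes $o(q)$.

\paragraph{Part 4: a wrong commitment.} This requires a suboptimal arm $j\in\cA$ with $\theta_j\ge2-7\eps$. Fix such an arm and put $g=\theta_*-2+7\eps\ge2$. Any wrong commitment costs at most $g\ell$. It occurs after time $a-\eta$, and only if arm $*$ has never passed. For each speed,
\begin{equation}\label{eq:rates}
\lambda_{*,c}\ge c(4-c)+(g-2)-22\eps,\qquad \lambda_{j,c}\ge c(2-c)-22\eps .
\end{equation}

Suppose first that $q=\ln\ell$. At a wrong commitment, $\hat\theta=(\hat\mu-\hat r_2)/\beta$ satisfies $1\le\hat\theta\le\theta_{*,2}-2+3\eps$. The exposure gained in Step 4 is at least $2d(\hat\theta-7\eps)\ge q(1-7\eps)=q-o(1)$. By~\eqref{eq:rates}, the total exposure is also at least $(g-2)a/2$. Since $a/\ln\ell\to\gamma>0$, the expected cost is at most
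\[
g\ell\min\{2/\ell,\;e^{-(g-2)a/2}\}=O(1).
\]

Now suppose that $q=0$, and put $z=4a-\delta^2b+(g-2)a/2$. If Step 3 contains no sweep, then~\eqref{eq:rates} shows that the exposure at a wrong commitment is at least $z-o(1)$.

Otherwise, let $u$ be the starting time of the last sweep of Step 3. Arm $j$ has not passed before time $u$, because its score would have exceeded $\hat r+\frac32\beta$. Fix $k\in\{0,\dots,\lfloor a\rfloor\}$ and consider the event $\lfloor\min\{u,a\}\rfloor=k$. Watch arm $*$ always. Watch arm $j$ in Step 2 and in those sweeps of Step 3 that end by time $k$. Apart from the terms $g-2$ and $O(\eps)$, exposure then accrues at the following rates:
\begin{itemize}
\item at least $4-\delta^2+\delta$ in Step 2;
\item at least $3+1$ in Step 3 while $j$ is watched, and at least $4$ in Step 4;
\item at least $3$ in the rest of Step 3, of which at most $1+2\eta$ units of time precede $a$.
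\end{itemize}
On this event, a wrong commitment has exposure at least $z+\delta b-1-o(1)$. Apply~\eqref{eq:exposure} to each case, and use $ge^{-(g-2)a/2}\le2$ for $a\ge1$. The expected cost of Part 4 is at most
\begin{equation}\label{eq:part4}
(2+o(1))\,\ell e^{-4a}\,e^{\delta^2b}\bigl(1+(a+1)e^{1-\delta b}\bigr).
\end{equation}

\paragraph{Summing the parts.} If $\gamma<1/4$, Part 3 gives $\frac12\ln\ell-2a+o(\ln\ell)$, and the other parts are $O(1)$.

If $1/4<\gamma<1/3$, then $\delta^2b\to0$ and $\delta b=a^{1/6}$, so~\eqref{eq:part4} is $(2+o(1))\ell e^{-4a}$. The other parts are $O(e^{-a+\sqrt a})=o(\ell e^{-4a})$.

If $\gamma>1/3$, then~\eqref{eq:part1} is $(2+o(1))e^{-a}$. The other parts are $O(e^{-2a}+a\ell e^{-4a})=o(e^{-a})$. \qed

\section{Proof of the Lower Bounds}\label{app:lower}

Let $P_y$ be the unit-variance Gaussian law with mean $y$ throughout, or the law on $\{-1,1\}$ with mean $y$ throughout. In both cases $\mathrm{KL}(P_0,P_y)=\frac{y^2}2(1+O(y^2))$ for $|y|\le1/2$. Let $N_i(t)$ count the pulls of arm $i$ in the first $t$ rounds. Write $\mathrm{kl}$ for the Bernoulli relative entropy and $H$ for the binary entropy.

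We use the following inequality of~\cite{GMS}. If $Z\in[0,1]$ is determined by the first $t$ rounds and the policy's internal randomness, then for any instances $\nu,\nu'$,
\begin{equation}\label{eq:gms}
\mathrm{kl}(\E_\nu Z,\E_{\nu'}Z)\le\sum_i\E_\nu[N_i(t)]\,\mathrm{KL}(\nu_i,\nu'_i).
\end{equation}

\begin{lemma}\label{lem:avg}
Let the arms in $I\subseteq[L]$ have law $P_0$ under $\nu$. For $i\in I$, let $\E_i$ refer to the instance in which arm $i$ is changed to $P_y$. Let $Z_i$, $i\in I$, be as in~\eqref{eq:gms}, with $\sum_{i\in I}Z_i\le\alpha|I|$ for some $\alpha\le1/2$. Then
\[
\frac1{|I|}\sum_{i\in I}\E_i[1-Z_i]\ge\exp\Bigl\{-\frac1{1-\alpha}\Bigl(\frac{\mathrm{KL}(P_0,P_y)}{|I|}\sum_{i\in I}\E_\nu N_i(t)+H(\alpha)\Bigr)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $p'$ be the left side, and let $p\ge1-\alpha$ be the same average under $\nu$. Apply~\eqref{eq:gms} to each $1-Z_i$, average over $i$, and use the joint convexity of $\mathrm{kl}$. Conclude with
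\[
\mathrm{kl}(p,p')\ge p\ln(1/p')-H(p)\ge(1-\alpha)\ln(1/p')-H(\alpha).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

(i) Let all arms have law $P_0$ under $\nu$. Take $I=[L]$, $y=\Delta$, $\alpha=1/L$ and $Z_i=\ind\{i_{t+1}=i\}$. Averaged over the position of the good arm, the probability of a suboptimal pull in round $t+1$ is at least $\exp(-(1+\chi)t/t_0-\chi)$. Such a pull costs $2/t_0$. Sum over $n\le t<T$ and bound the sum below by the integral. If the policy ignores RA rewards, each $Z_i$ is determined by the first $n$ rounds and the internal randomness, so $t/t_0$ may be replaced by $a$.

(ii) Under $\nu$, give arm $1$ the law $P_\Delta$ and all other arms the law $P_0$. Take $I=\{2,\dots,L\}$, $y=2\Delta$ and $\alpha=1/(L-1)$. All these instances lie in $\Lambda_\Delta$. Let $Z_i$ be the fraction of RA pulls given to arm $i$. The cost under $\nu$ is at most $\rho$, so $\sum_{i\in I}\E_\nu N_i(T)\le(a+\rho/2)t_0$. The cost under alternative $i$ is at least $2\ell\,\E_i[1-Z_i]$. Since $2\Delta^2t_0/L=4$, Lemma~\ref{lem:avg} gives the claim. \qed

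\subsection{Proof of Theorem~\ref{thm:fail}}

Use the scale~\eqref{eq:beta}, and let $\rho$ be the worst-case cost of a policy. Relabeling the arms uniformly at random does not increase $\rho$, so we may assume that the policy treats the arms symmetrically.

Let $\nu^{(1)}$ give mean $2\beta$ to arm $1$ and mean $0$ to the rest. Below, $\PP$ and $\E$ refer to $\nu^{(1)}$. Define
\[
Y=a+t_0^{-1}\,\#\{t>n:i_t\ne1\}\in[a,x].
\]
Then $2\E[Y-a]\le\rho$. The arms other than $1$ receive at most $Yt_0$ pulls in total, and the RA time spent on arm $1$ is $x-Y$.

\paragraph{Step 1: $Y$ cannot be small.} Let $a\le u\le x-L^{-1/2}$ and $t=\lceil(u+L^{-1/2})t_0\rceil\le T$. If $N_1(t)<L^{-1/2}t_0$, then $Y>u$. Apply Lemma~\ref{lem:avg} with all arms of law $P_0$, and with
\[
I=[L],\qquad y=2\beta,\qquad Z_i=\ind\{N_i(t)\ge L^{-1/2}t_0\},\qquad \alpha=xL^{-1/2}.
\]
By symmetry, $\PP(Y>u)\ge e^{-u}-o(1)$ uniformly in $u$. Put $\Gamma(u)=\PP(Y>u)-e^{-u}$. Since $\int_a^x\Gamma=\E[Y-a]-V/2$, it follows that
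\begin{equation}\label{eq:gamma}
\int_a^x\Gamma(u)^+\,du\le\tfrac12(\rho-V)+o(1).
\end{equation}

\paragraph{Step 2: a three-valued alternative.} Choose eight distinct arms uniformly from $\{2,\dots,L\}$. Raise the first seven to mean $2\beta$ and the last to mean $6\beta$. By Jensen's inequality, the likelihood ratio of the resulting mixture with respect to $\nu^{(1)}$ is at least
\[
\exp\Bigl(\frac1{L-1}\sum_{t\le T:\,i_t\ne1}G(X_t)\Bigr),
\qquad G=7\ln\frac{dP_{2\beta}}{dP_0}+\ln\frac{dP_{6\beta}}{dP_0},
\]
where $X_t$ is the reward in round $t$. Under $P_0$, the function $G$ has mean $-32\beta^2(1+o(1))$ and variance $O(\beta^2)$. The centered sum is a martingale with variance $O(T\beta^2)=O(L)$, so it vanishes in probability after division by $L-1$. The likelihood ratio is therefore at least $e^{-16Y-o_\PP(1)}$.

Under the mixture, the expected RA time on arm $1$ is thus at least $\E[(x-Y)e^{-16Y}]-o(1)$. By symmetry, the same holds for each of the eight arms with mean $2\beta$. Each has gap $4\beta$, so
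\begin{equation}\label{eq:f}
\rho\ge\E f(Y)-o(1),\qquad f(y)=32(x-y)e^{-16y}.
\end{equation}

\paragraph{Step 3: comparison.} Let $Y_0$ be a standard exponential variable clipped to $[a,x]$. Since $\ell\ge1$ by Lemma~\ref{lem:curve}(iii),
\[
\E f(Y_0)=32e^{-17a}\Bigl((e^a-1)\ell+\frac\ell{17}-\frac{1-e^{-17\ell}}{289}\Bigr)\ge\ell\cdot32e^{-17a}\Bigl(a+\frac{16}{289}\Bigr).
\]
The factor multiplying $\ell$ is log-concave in $a$, and it exceeds $1.18$ at both $a=0$ and $a=0.0736$. As $V=v\ell\le1.165\,\ell$, we obtain $\E f(Y_0)\ge V+0.015$.

On $[a,x]$ we have $-680\le f'\le0$. Hence~\eqref{eq:gamma} gives
\[
\E f(Y)=\E f(Y_0)+\int_a^xf'(u)\Gamma(u)\,du\ge V+0.015-340(\rho-V)-o(1).
\]
With~\eqref{eq:f}, this yields $\rho\ge V+0.015/341-o(1)$, uniformly over policies. The unit of cost is $\sqrt{LT/(2x)}$ with $x\le1.26$, which proves the theorem. \qed

\section{Proof of the Tightness Results}\label{app:tight}

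\paragraph{Corollary~\ref{cor:free}.} Apply Theorem~\ref{thm:lower}(i) with $\Delta=2\beta$ and $\beta$ from~\eqref{eq:beta}. Then $\chi\to0$, so the cost is at least $V-o(1)$ on a two-valued instance. Theorem~\ref{thm:sc} and the continuity of $\psi$ give the matching upper bounds. A sequence with $n/T$ approaching $2/5$ from below is also covered, because Lemma~\ref{lem:curve}(ii) is proved in Appendix~\ref{app:tech} for all $s\ge0.394$. \qed

\paragraph{Corollary~\ref{cor:sep}.} The three expressions equal $\Phi L/\Delta$, so Theorem~\ref{thm:svc} gives the upper bounds. For the lower bounds, let $\rho$ be the worst-case cost of a policy. We may assume $\rho\le\Phi$. By~\eqref{eq:regime}, $\chi a\to0$.
\begin{itemize}
\item If $\gamma<1/4$, taking logarithms in Theorem~\ref{thm:lower}(ii) gives $4a+2\rho\ge\ln\ell-O(\ln\ln\ell)$.
\item If $1/4<\gamma<1/3$, then $\rho\to0$, and the same inequality gives $\rho\ge(2-o(1))\ell e^{-4a}$.
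\item If $\gamma>1/3$, Theorem~\ref{thm:lower}(i) gives $\rho\ge(2-o(1))e^{-a}$.
\end{itemize}
In each case $\rho\ge(1-o(1))\Phi$. \qed

\section{Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
The function $x^{-1/2}(e^{-sx}-e^{-x})$ is positive and vanishes at $0$ and $\infty$. With $a=sx$ and $\ell=x-a$, its stationary points satisfy
\begin{equation}\label{eq:foc}
(1+2a)e^{-a}=(1+2x)e^{-x}.
\end{equation}
Equivalently,
\[
a=\frac{\ell}{e^\ell-1}-\frac12,\qquad x=\frac{\ell}{1-e^{-\ell}}-\frac12 .
\]
As $\ell$ grows from $0$, $a$ decreases strictly from $1/2$ and $x$ increases strictly from $1/2$. We have $a=0$ at the positive root $\ell_0=1.2564\ldots$ of $e^\ell=1+2\ell$. So $\ell\mapsto s=a/x$ is a continuous decreasing bijection from $(0,\ell_0]$ onto $[0,1)$. This gives the uniqueness, continuity and range of $x(s)$.

(i) The left side equals $\varphi(\lambda)=\int_a^xe^{-\lambda u}\,du+e^{-\lambda a}-e^{-\lambda x}$. The function
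\[
e^{\lambda x}\varphi'(\lambda)=x-ae^{\lambda\ell}-\int_a^xu\,e^{\lambda(x-u)}\,du
\]
decreases in $\lambda$, and $\varphi'(1)=0$ by~\eqref{eq:foc}. Hence $\varphi\le\varphi(1)=V$. Taking $\lambda=0$ gives $v\ge1$.

(ii) and (iii) Along the curve, $v=2e^{-a}(1-e^{-\ell})/\ell$ satisfies
\[
\frac{d\ln v}{d\ell}=\frac{\ell}{4\sinh^2(\ell/2)}-\frac1\ell<0 .
\]
So $a$ and $v$ increase with $s$, while $\ell$ decreases. Direct evaluation gives, after rounding,
\[
\begin{array}{c|ccc}
\ell&s&a&v\\\hline
0.45&0.3934&0.2918&1.2029\\
1.025&0.06696&0.07356&1.1624
\end{array}
\]
The second row proves (iii). The first row gives $a\ge0.29$ and $v\ge1.2$ whenever $s\ge0.394$. In that range,
\[
av\,e^{1+a(v-1)}\ge0.348\,e^{1.058}>1 .
\]
Since $ze^{-az}\le1/(ea)$ for all $z\ge0$, this proves (ii).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AL} N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.

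\bibitem{Adu} K.~Adusumilli. Risk and optimal policies in bandit experiments. arXiv:2112.06363.

\bibitem{AB} J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.

\bibitem{Bather} J.~A. Bather. The minimax risk for the two-armed bandit problem. In \emph{Mathematical Learning Models: Theory and Algorithms}. Springer, 1983.

\bibitem{Bech} R.~E. Bechhofer. A single-sample multiple decision procedure for ranking means of normal populations with known variances. \emph{Annals of Mathematical Statistics}, 25, 1954.

\bibitem{BMS} S.~Bubeck, R.~Munos and G.~Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. \emph{Theoretical Computer Science}, 412, 2011.

\bibitem{BPR} S.~Bubeck, V.~Perchet and P.~Rigollet. Bounded regret in stochastic multi-armed bandits. In \emph{COLT}, 2013.

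\bibitem{CL} W.~C. Cheung and L.~Lyu. Leveraging (biased) information: multi-armed bandits with offline data. In \emph{ICML}, 2024.

\bibitem{Deg} R.~Degenne. On the existence of a complexity in fixed budget bandit identification. In \emph{COLT}, 2023.

\bibitem{GLK} A.~Garivier, T.~Lattimore and E.~Kaufmann. On explore-then-commit strategies. In \emph{NeurIPS}, 2016.

\bibitem{GMS} A.~Garivier, P.~M\'enard and G.~Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 44, 2019.

\bibitem{HZT} Y.~Hou, Z.~Zhong and V.~Y.~F. Tan. On the benefits of free exploration for regret minimization in multi-armed bandits. arXiv:2605.25789, 2026.

\bibitem{JDZZG} K.~Ji, Q.~Di, Q.~Zhao, H.~Zhao and Q.~Gu. Bandits with multiple optimal arms: minimax regret and non-adaptivity. arXiv:2609.38659, 2026.

\bibitem{KTH} J.~Komiyama, T.~Tsuchiya and J.~Honda. Minimax optimal algorithms for fixed-budget best arm identification. In \emph{NeurIPS}, 2022.

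\bibitem{LPXG} L.~Lai, H.~V. Poor, Y.~Xin and G.~Georgiadis. Quickest search over multiple sequences. \emph{IEEE Transactions on Information Theory}, 57, 2011.

\bibitem{LFH} Z.~Li, W.~Fan and L.~J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. \emph{Management Science}, 71, 2025.

\bibitem{MN} M.~L. Malloy and R.~D. Nowak. Sequential testing for sparse recovery. \emph{IEEE Transactions on Information Theory}, 60, 2014.

\bibitem{multi} \emph{Minimax optimal regret for bandits with multiple optimal arms}. Preprint, arXiv:2612.40129.

\bibitem{SJ} P.~Shivaswamy and T.~Joachims. Multi-armed bandit problems with history. In \emph{AISTATS}, 2012.

\bibitem{Vogel} W.~Vogel. An asymptotic minimax theorem for the two armed bandit problem. \emph{Annals of Mathematical Statistics}, 31, 1960.

\bibitem{Zig} K.~Sh. Zigangirov. On a problem in optimal scanning. \emph{Theory of Probability and Its Applications}, 11, 1966.

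\end{thebibliography}
\end{document}
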